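\documentclass[journal,draftcls,onecolumn,oneside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\Corr}{corr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newtheorem{Def}{\textbf{Definition}}
\newtheorem{Problem}{\textbf{Problem}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}

\begin{document}

\title{Subspace Detection in Unknown Clutter with Subquadratic Memory: A Square-Root Law at Zero False Alarm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume-correlation detector finds a target in an unknown $d$-dimensional clutter subspace from $d+1$ generic noiseless snapshots, however strong the clutter is. To do so it stores a basis of the data. We determine what is lost without this storage. Let $\kappa$ be the interference-to-target power ratio and $\rho$ a lower bound on the volume correlation between the clutter and target subspaces. For a target modulated by a known random binary code, we give a one-pass detector that keeps a single vector, never raises a false alarm, and needs $O(\sqrt{d\kappa}/\rho)$ snapshots. We prove that this is optimal up to a constant factor among all one-pass detectors with zero false alarm and $d^{2-\delta}$ bits of memory, for every fixed $\delta>0$. The lower bound assumes that $\kappa/\rho^2$ lies between $d$ and a fixed power of $d$, and that the detector tolerates bounded noise of inverse polynomial size. We also treat detectors that may raise false alarms. With the same memory limit and polynomial $\kappa$, they need $\kappa^{1/3}/d$ snapshots when the code is unknown and $\kappa^{1/4}/d$ when it is known, even without noise. These last two bounds are not claimed to be sharp.
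\end{abstract}

\section{Introduction}

A receiver must decide whether a stream of array snapshots contains a target from a known subspace. The snapshots also contain much stronger clutter from an unknown subspace, and there are no training data. We ask how many snapshots the receiver needs when it cannot afford to store the clutter subspace.

When that subspace is known, the matched subspace detector removes it by projection \cite{SF}. When it is unknown, Shi, Zhang and Wang \cite{SZW} proposed to follow the volume spanned by the snapshots together with a basis of the target subspace. For generic noiseless data and clutter of dimension $d$, their detector decides after $d+1$ snapshots, whatever the clutter power. They named this behavior ``detecting while learning''. What is learned is an orthonormal basis of the data, which occupies at least about $d^2$ numbers.

The same choice is familiar in adaptive arrays. Matrix methods converge at a rate that does not depend on the interference power \cite{RMB}. The least mean squares (LMS) filter keeps one vector and slows down when the interference has a wide dynamic range \cite{Widrow}. A detector has to produce only one bit, so it might escape this choice. We study that possibility in the following model. The volume correlation $\Corr_{\rm vol}$ is recalled in Section II.

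\begin{Problem}\label{P1}
Let $\bm H_S\subset\R^n$ be a known subspace of dimension $d_2\ge1$, with $n\ge d+d_2$. Let $\kappa\ge2$, $0<\rho\le1/\sqrt2$ and $0\le\varepsilon\le\rho/32$ be known. Call an interference sequence $\bm z_t=\bm c_t+\bm w_t$, $t=1,\dots,m$, \emph{admissible} if all $\bm c_t$ lie in one subspace $\bm H_C$ and
\begin{equation}
\dim\bm H_C\le d,\quad \Corr_{\rm vol}(\bm H_C,\bm H_S)\ge\rho,\quad \|\bm w_t\|\le\varepsilon,\quad \|\bm z_t\|^2\le\kappa .
\end{equation}
Reading each snapshot once, decide between
\begin{equation}
H_0:\ \bm y_t=\bm z_t,\qquad\qquad H_1:\ \bm y_t=\bm z_t+\xi_t\bm s .
\end{equation}
The admissible sequence and the unit vector $\bm s\in\bm H_S$ are deterministic and unknown. The code $\xi_1,\dots,\xi_m$ consists of independent uniform signs.
\end{Problem}

No stationarity of the clutter is assumed. A detector is \emph{coded} if it knows the code, as an active radar or a spread-spectrum receiver does, and \emph{blind} otherwise. It has \emph{zero false alarm} if it never declares a target on an admissible sequence, whatever the code. This is the one-sided guarantee of the noiseless volume test. Every deterministic blind detector whose worst-case false alarm probability is below one has it.

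Let $m^*(M)$ be the least number of snapshots with which a coded detector with $M$ bits of memory and zero false alarm attains detection probability $1/2$ for all admissible interference and all $\bm s$. Fix $A\ge1$ and $\delta>0$, and suppose that $d\le\kappa/\rho^2\le d^A$ and $\varepsilon\ge d^{-A}$. Our main result is that, for large $d$,
\begin{equation}\label{law}
m^*(M)\asymp
\begin{cases}
\sqrt{d\kappa}/\rho, & Cn\log n\le M\le d^{2-\delta},\\
d, & M\ge Cnd\log n,
\end{cases}
\end{equation}
with constants depending only on $A$ and $\delta$. When $n$ is proportional to $d$, one stored vector is thus as good as any memory polynomially smaller than a clutter basis. The lower bound also applies to blind detectors. A second lower bound shows that the dependence on $\kappa$ remains polynomial when false alarms are allowed and there is no noise.

The closest earlier results concern finding a vector. Dagan, Kur and Shamir \cite{DKS} showed that $\Omega(d^2)$ bits are needed to find an approximate null vector of $d-1$ streamed Gaussian vectors. For regression on isotropic Gaussian data to accuracy $\eta$, Sharan, Sidford and Valiant \cite{SSV} proved that subquadratic memory forces $\Omega(d\log\log(1/\eta))$ samples for small $\eta$. A recent preprint \cite{OAI} raises this to $\Omega(d\log(1/\eta))$. For feasibility problems with a separation oracle, Blanchard \cite{Bla} proved query lower bounds polynomial in $1/\eta$, whose exponent approaches $2$ when the memory is nearly linear. Yu and Blanchard \cite{YB} treat the regime of very high accuracy.

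These results do not determine the cost of a one-bit decision. Waiting for an LMS filter to converge gives the guarantee $O(\kappa/\rho^2)$, with the same inverse-square dependence as in \cite{Bla}. By (\ref{law}), a coded decision costs only the geometric mean of this number and $d$. To our knowledge, neither (\ref{law}) nor a memory-constrained lower bound polynomial in $\kappa$ was known for this detection problem.

We borrow three ideas. The restoring force in our detector and its covariance bound come from the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. Hard instances with nested levels appear in \cite{Bla,YB}. The use of a high moment to pay for a union bound over memory states follows Raz \cite{Raz} and \cite{SSV}.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The columns of $\bm Q_S$ are an orthonormal basis of $\bm H_S$, and $\bm P^\perp=\bm I-\bm Q_S\bm Q_S^T$. Bold letters denote objects of the signal model. Auxiliary vectors and matrices are in plain type.

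Section II collects background. Section III presents the detector, and Section IV the lower bounds. Section V discusses what remains open, and Section VI concludes. The proofs are in the appendices.

\section{Preliminary Background}

\subsection{Volume correlation}

The volume of a matrix $\bm X$ with $k$ columns is $\Vol_k(\bm X)=\det(\bm X^T\bm X)^{1/2}$. The volume correlation of two subspaces is the volume of the matrix obtained by joining their orthonormal bases. It equals the product of the sines of their principal angles \cite{SZW}. If this product is at least $\rho$, so is each factor. In Problem \ref{P1} we therefore have
\begin{equation}\label{angle}
\|\bm P^\perp\bm c\|\ge\rho\|\bm c\|\quad(\bm c\in\bm H_C),\qquad \operatorname{dist}(\bm s,\bm H_C)\ge\rho .
\end{equation}
For a single vector, $\Vol_{1+d_2}([\bm g,\bm Q_S])=\|\bm P^\perp\bm g\|$. Identify $\R^d$ with a subspace of $\bm H_S^\perp$. For $u\in\R^d$, the graph $\{a+\langle u,a\rangle\bm s:a\in\R^d\}$ then has volume correlation
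\begin{equation}\label{graph}
(1+\|u\|^2)^{-1/2}
\end{equation}
with $\bm H_S$.

\subsection{Detectors with bounded memory}

\begin{Def}
An $M$-bit program has at most $2^M$ states and a fixed initial state. At time $t$ it reads a real vector and draws its next state from a distribution that is an arbitrary Borel function of $t$, the current state and that vector. An $M$-bit detector is such a program together with a set of final states that raise an alarm. A coded detector may use a different program and alarm set for every code.
\end{Def}

Only the information carried from one snapshot to the next is limited. Computation, input precision and storage of the code are free.

\subsection{Gaussian measure}

Let $\gamma_\sigma=\mathcal N(0,\sigma^2I)$ on $\R^p$ and $\gamma=\gamma_1$. Matrices are treated as vectors with the Frobenius norm. In the following facts $\beta\ge1$, and $C'$ depends only on $C$.

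\begin{itemize}
\item[(G1)] If $\gamma(X)\ge e^{-C\beta}$, then with probability at least $1-e^{-\beta}$ a standard Gaussian vector is within $C'\sqrt\beta$ of $X$. The same holds for a uniform point on the sphere of radius $\sqrt p$.
\item[(G2)] If $\|c\|\le C\sqrt\beta$ and $|\sigma^2-1|\le\min(1/4,C\sqrt{\beta/p})$, then $\mathcal N(c,\sigma^2I)(X)\ge e^{-C'\beta}\gamma(X)^2$ for all $X$.
\item[(G3)] For $x\sim\gamma$ and a fixed matrix $E$, $\big|\|Ex\|-\|E\|_F\big|\le(1+\sqrt{2t})\|E\|$ except with probability $2e^{-t}$. A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+\sqrt{2t}$ except with probability $e^{-t}$.
\item[(G4)] If $0\le f\le1$ and $\E f\ge\mu$, then $\Pb(f>\mu/2)\ge\mu/2$.
\end{itemize}

Facts (G1) and (G3) are standard consequences of Gaussian concentration \cite{Led}. Fact (G2) is the Cauchy--Schwarz inequality applied to the likelihood ratio. When a set has measure at least $e^{-C\beta}$, (G3) with $t=C'\beta$ lets us impose a few such norm bounds while keeping half of its measure.

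\section{The Balanced Volume-Correlation Detector}

\subsection{Main Idea}

Ignore the noise for a moment. Every linear combination of target-free snapshots lies in $\bm H_C$, so by (\ref{angle}) its volume correlation with $\bm H_S$ is at least $\rho$. One combination with a smaller volume correlation proves that a target is present. The detector of \cite{SZW} keeps the whole span of the data and so has all combinations available. We construct just one.

The correlator $\sum_t\xi_t\bm y_t$ has a target component of size $m$, but its clutter component can have size $\sqrt{m\kappa}$. We add to each weight a correction that pulls the sum back toward $\bm H_S$. The component outside $\bm H_S$ then stays of order $\sqrt{d\kappa}$ at all times, while the target component still grows like $m$.

\subsection{The detector}

\textbf{Detector 1.}
\vspace{0.1cm}\hrule\vspace{0.1cm}
\begin{itemize}
\item Initial Step: Set $\bm g_0=\bm 0$.
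\item Step 1: For $t=1,\dots,m$, read $\bm y_t$ and compute
\begin{equation}\label{update}
\lambda_t=\xi_t-\kappa^{-1}\langle\bm P^\perp\bm y_t,\bm g_{t-1}\rangle,\qquad \bm g_t=\bm g_{t-1}+\lambda_t\bm y_t .
\end{equation}
Round $\bm g_t$ to a fixed grid, with Euclidean error at most $\rho/(50m)$.
\item Step 2: Declare a target if and only if
\begin{equation}
T(\bm g_m):=\rho\Vol_1(\bm g_m)-\Vol_{1+d_2}([\bm g_m,\bm Q_S])>\rho m/4 .
\end{equation}
\end{itemize}
\hrule\vspace{0.3cm}

\subsection{Theoretical property of the detector}

\begin{Theorem}\label{T1}
In Problem \ref{P1}, for all values of the parameters:
\begin{itemize}
\item[(a)] Detector 1 has zero false alarm and uses $O(n\log(nm\kappa/\rho))$ bits. Its miss probability is at most
\begin{equation}
\frac{15}{m}+\frac{57\,d\kappa}{\rho^2m^2}.
\end{equation}
\item[(b)] There is a blind detector with zero false alarm and $O(nd\log(n\kappa/\rho))$ bits whose miss probability at $m=3d$ is below $1/2$.
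\end{itemize}
\end{Theorem}

Part (b) is the quadratic-memory benchmark. Its detector simply stores the data.

\begin{itemize}
\item Remark 1. Detector 1 uses neither $d$ nor any estimate of $\bm H_C$. It costs $O(nd_2)$ operations per snapshot. Its false alarm guarantee holds even against a jammer that knows the code.
\item Remark 2. Suppose that $d_2=1$. Replacing $\xi_t$ in (\ref{update}) by the sign of $\bm Q_S^T\bm y_t$ gives a blind detector, which still has zero false alarm. It satisfies the same miss bound whenever $|\bm Q_S^T\bm z_t|<1$ for all $t$, because these signs then equal the code up to a common sign.
\end{itemize}

\section{The Limits of Detectors with Subquadratic Memory}

\subsection{Main Idea}

A detector with zero false alarm must stay silent in every state that some target-free stream can reach. We present it with a real target and follow the set of clutter subspaces that could still explain its state. The aim is to keep this set nonempty.

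The stream is divided into $K$ segments. Within a segment the clutter is restricted by a random matrix, and between segments a $1/K$ fraction of the columns of this matrix is replaced. The detector cannot remember the old columns. Many other matrices are therefore compatible with its state, and each contributes further explanations. We show that these explanations form a set of substantial Gaussian measure, and that it can be steered to where the next segment needs it.

Each segment is built in the same way from shorter ones. One level multiplies the length of the stream by $K$ and the norm of an explanation by $O(K)$. The length is thus proportional to the clutter \emph{amplitude}, which gives the square root in (\ref{law}).

\subsection{Detectors with zero false alarm}

\begin{Theorem}\label{T2}
For every $A\ge1$ and $\delta>0$ there is $c>0$ such that the following holds for all large $d$. Suppose that
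\begin{equation}
d\le\kappa/\rho^2\le d^A,\qquad \varepsilon\ge d^{-A},\qquad M\le d^{2-\delta},\qquad m\le c\sqrt{d\kappa}/\rho .
\end{equation}
Then there is a distribution on noiseless admissible sequences, orthogonal to $\bm H_S$, under which every coded $M$-bit detector with zero false alarm has detection probability at most $e^{-\sqrt d}$. This holds for every $\bm s$ and every value of the code. Moreover, if $m\le d/4$, there is such a sequence on which the detection probability is zero for any amount of memory.
\end{Theorem}

Theorems \ref{T1} and \ref{T2} together give (\ref{law}). The hard clutter satisfies the condition of Remark 2. Hence, for $d_2=1$, the same law holds for blind detectors with zero false alarm when detection is required only under that condition.

\subsection{Detectors that may raise false alarms}

\begin{Theorem}\label{T3}
Fix $A\ge1$ and $\delta>0$, and let $\kappa\le d^A$ and $M\le d^{2-\delta}$. Consider any $M$-bit detector that is either blind with $m\le\kappa^{1/3}/d$, or coded with $m\le\kappa^{1/4}/d$. For every $\bm s$ there is a noiseless admissible sequence for which
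\begin{equation}
\Pb(\text{alarm}\mid H_1)-\Pb(\text{alarm}\mid H_0)\le o(1).
\end{equation}
Here $o(1)$ tends to zero as $d\to\infty$, at a rate depending only on $A$ and $\delta$.
\end{Theorem}

Since $A$ is arbitrary, no polynomial number of snapshots lets such a detector succeed against clutter of every power. The independence of clutter power found in \cite{SZW} thus requires $d^{2-o(1)}$ bits, even in the noiseless model.

\section{Further Discussion \& Future Work}

\subsection{Volume correlation as a detection rate}

In \cite{SZW} the volume correlation serves as a measure of separation between subspaces. Equation (\ref{law}) gives it an operational meaning. In the stated range and with subquadratic memory, the worst-case time needed to certify a target is inversely proportional to it. With enough memory to store the data, that time does not depend on it.

\subsection{Open cases}

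The exponents in Theorem \ref{T3} have no matching upper bounds here. The sharp exponent for blind detection against general clutter is also open, even at zero false alarm. Theorem \ref{T2} does not cover detectors that tolerate no perturbation at all, although Theorem \ref{T3} does. Finally, both constructions use time-varying clutter and a single pass. They make no claim about independent and identically distributed clutter, or about several passes.

\section{Conclusion}

A volume-correlation test on one balanced combination of the snapshots detects a coded target in time $O(\sqrt{d\kappa}/\rho)$ and never raises a false alarm. For polynomial dynamic range and inverse polynomial noise tolerance, no one-pass detector with that guarantee and $d^{2-\delta}$ bits is faster by more than a constant factor. Allowing false alarms does not remove the polynomial dependence on the clutter power.

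\appendices

\section{Proof of Theorem \ref{T1}}

\emph{Part (a).} First omit the rounding. Put $a_t=\bm P^\perp\bm y_t=\bm P^\perp\bm z_t$, $p_t=\bm P^\perp\bm g_t$ and $h_t=\langle a_t,p_{t-1}\rangle/\kappa$. Since $\lambda_t=\xi_t-h_t$ and $\|a_t\|^2\le\kappa$,
\[
\|p_t\|^2-\|p_{t-1}\|^2\le\kappa(2\lambda_th_t+\lambda_t^2)=\kappa(1-h_t^2).
\]
Hence $\sum h_t^2\le m$ and $\sum|\lambda_t|\le2m$ for every code. Write $\bm c=\sum\lambda_t\bm c_t\in\bm H_C$ and $\bm w=\sum\lambda_t\bm w_t$, so that $\|\bm w\|\le\rho m/16$.

The recursion for $p_t$ is
\begin{equation}\label{rec}
p_t=(I-a_ta_t^T/\kappa)\,p_{t-1}+\xi_ta_t ,
\end{equation}
and its linear part has norm at most one. Rounding errors of size $\eta=\rho/(50m)$ therefore change $p_t$ by at most $m\eta$ and $\lambda_t$ by at most $m\eta/\sqrt\kappa$. They change $\bm g_m$ by at most $3m^2\eta$. The function $T$ is $2$-Lipschitz, so it changes by less than $\rho m/8$. The stored vector has norm $O(m\sqrt\kappa)$, which gives the memory bound.

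Under $H_0$, (\ref{angle}) gives $T(\bm c)\le0$, so $T(\bm c+\bm w)\le\rho m/8$. There is no alarm, even after rounding.

Under $H_1$ we have $\bm g_m=\bm c+\bm w+(m-N)\bm s$ with $N=\sum h_t\xi_t$. This is a martingale sum, so $\E N^2\le m$. The $a_t$ are deterministic. If $\E p_{t-1}p_{t-1}^T\preceq\kappa I$, then (\ref{rec}) gives
\[
\E p_tp_t^T\preceq\kappa(I-a_ta_t^T/\kappa)^2+a_ta_t^T\preceq\kappa I .
\]
Let $\Pi$ project onto $\bm P^\perp\bm H_C$. Then $\E\|\Pi p_m\|^2\le d\kappa$ and $\|p_m\|\le\|\Pi p_m\|+\|\bm w\|$. By (\ref{angle}), $\rho\|\bm c\|\le\|p_m\|+\|\bm w\|$. Consequently
\[
T(\bm g_m)\ge\rho(m-|N|)-2\|\Pi p_m\|-4\|\bm w\| .
\]
After allowing for rounding, a miss requires $\rho|N|+2\|\Pi p_m\|\ge3\rho m/8$. The left side has second moment at most $2\rho^2m+8d\kappa$. Markov's inequality proves (a).

\emph{Part (b).} For each snapshot store its cell in a grid whose cells have diameter at most $\rho/32$. Raise an alarm if no admissible sequence visits the same cells. This detector has zero false alarm.

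Suppose that it misses. Then some admissible sequence $\bm z'_t$, with clutter subspace $\bm H_C'$, is within $\rho/32$ of $\bm z_t+\xi_t\bm s$ for all $t$. By (\ref{angle}) there is $\nu\perp\bm H_C'$ with $\langle\nu,\bm s\rangle=1$ and $\|\nu\|\le1/\rho$. Thus $|\xi_t+\langle\nu,\bm c_t\rangle|\le3/32$ for all $t$.

As $\nu$ ranges over $\R^n$, the vectors $(\langle\nu,\bm c_t\rangle)_t$ form a fixed subspace of $\R^m$ of dimension at most $d$. The projection of the code onto it has squared norm at least $0.99m$ on a miss, and at most $d$ in expectation. The miss probability is therefore at most $d/(0.99m)$. \hfill$\blacksquare$

\section{Two Lemmas on Gaussian Matrices}

The sets used below are built from Borel sets by projections and by lower bounds on the measures of sections. They are analytic and hence universally measurable \cite[Sec.~29]{Kec}. A set of positive measure may always be replaced by a compact subset of at least half that measure.

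\begin{Lemma}\label{L1}
Let $\Gamma\in\R^{D\times r}$, $x\in\R^r$ and $z\in\R^D$ be independent standard Gaussians. Let $f\ge0$ be bounded and $1\le k\le r$. Put
\[
Q=\sup_{P,\Gamma_0}\ \E_{x,z}\,f\big(x,\ \Gamma_0Px+\|x-Px\|z\big),
\]
where $P$ ranges over orthogonal projections of rank less than $k$, and $\Gamma_0$ over matrices of norm at most $3\sqrt D$. Then
\[
\E_\Gamma\Big[1\{\|\Gamma\|\le3\sqrt D\}\,\big(\E_xf(x,\Gamma x)\big)^k\Big]\le Q^k .
\]
\end{Lemma}

\begin{IEEEproof}
Take independent copies $x_1,\dots,x_k$ of $x$, and let $P_i$ project onto the span of $x_1,\dots,x_{i-1}$. The left side is at most
\[
\E\prod_{i=1}^k1\{\|\Gamma P_i\|\le3\sqrt D\}\,f(x_i,\Gamma x_i).
\]
Given $(x_l,\Gamma x_l)_{l<i}$, the matrix $\Gamma P_i$ is known and $\Gamma$ is still standard Gaussian on the kernel of $P_i$. The pair $(x_i,\Gamma x_i)$ then has the law of $(x,\Gamma P_ix+\|x-P_ix\|z)$. So the $i$th factor has conditional mean at most $Q$.
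\end{IEEEproof}

The next lemma is the steering step. It cancels a vector of norm of order $r$, up to a much smaller error.

\begin{Lemma}\label{L2}
Fix $C_0$. Let $r\le D$, $\beta\ge1$ and $M\le\beta^2$, with $\beta/r$ sufficiently small in terms of $C_0$. Let $\mathcal G$ be a set of $D\times r$ matrices of norm at most $3\sqrt D$, with $\gamma(\mathcal G)\ge e^{-2M}$. Let a set of pairs $(\Gamma,x)\in\mathcal G\times\R^r$ have sections $X_\Gamma$ with $\gamma(X_\Gamma)\ge e^{-C_0\beta}$ for all $\Gamma\in\mathcal G$. Let $\|c\|\le r/2$, and let $B$ be a standard Gaussian $D\times r$ matrix. With probability $1-O(e^{-\beta})$ there are $\Gamma\in\mathcal G$ and $x\in X_\Gamma$ such that
\[
\|c+(B-\Gamma)x\|\le C\sqrt{D\beta},
\]
where $C$ depends only on $C_0$.
\end{Lemma}

\begin{IEEEproof}
Write $c=\|c\|e$ with $\|e\|=1$. By (G3) we may discard the pairs with $|e^T\Gamma x|>C\sqrt{D\beta}$ and keep half of each $X_\Gamma$. Let $f(x,w)=1$ if $w=\Gamma x$ for some remaining pair $(\Gamma,x)$, and $f(x,w)=0$ otherwise.

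Lemma \ref{L1} with $k=\lceil\beta\rceil$ gives $P$ of rank at most $\beta$ and $\Gamma_0$ of norm at most $3\sqrt D$ such that
\[
\E f(x,\Gamma_0Px+\|x-Px\|z)\ge e^{-C\beta}.
\]
By (G4) and (G3) there is a compact set $X\not\ni0$ with $\gamma(X)\ge e^{-C\beta}$ on which $\|x\|\le2\sqrt r$, $\|Px\|\le C\sqrt\beta$, and the set
\[
Z_x=\{z:f(x,\Gamma_0Px+\|x-Px\|z)=1\}
\]
has measure at least $e^{-C\beta}$. Nothing so far depends on $B$.

We choose $x$ using only the row $b=B^Te$. Except with probability $O(e^{-\beta})$ we have $\sqrt r/2\le\|b\|\le2\sqrt r$. On this event draw $x^*$ uniformly from the nonempty set
\[
\{x':\ \|x'\|=\sqrt r,\ \langle b,x'\rangle=-\|c\|\}.
\]
By rotation invariance, $x^*$ is uniform on the sphere. Let $x$ be a nearest point of $X$. By (G1), $\|x-x^*\|\le C\sqrt\beta$ except with probability $e^{-\beta}$. Then
\begin{equation}\label{along}
\big|\|c\|+e^TBx\big|\le C\sqrt{r\beta}.
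\end{equation}

The matrix $(I-ee^T)B$ is independent of $x$. So, given $x$, we can write $(I-ee^T)Bx=\|x\|(I-ee^T)z$ with $z$ standard Gaussian. Except with probability $O(e^{-\beta})$, $\|z\|\le2\sqrt D$ and $z$ is within $C\sqrt\beta$ of some $z'\in Z_x$. Choose a remaining pair $(\Gamma,x)$ with $\Gamma x=\Gamma_0Px+\|x-Px\|z'$. Then
\[
\big\|\Gamma x-\|x\|z\big\|\le\|\Gamma_0Px\|+\|x\|\,\|z'-z\|+\|Px\|\,\|z\|\le C\sqrt{D\beta}.
\]
This bounds the component of $c+(B-\Gamma)x$ orthogonal to $e$. The component along $e$ is bounded by (\ref{along}) and the bound on $|e^T\Gamma x|$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}

We may assume that $\delta\le1/2$ and $M=d^{2-\delta}$. Let $L=\lceil5A/\delta\rceil$, let $K$ be an integer with $1\le K\le d^{\delta/10}$, and put
\[
\beta=d^{1-9\delta/20},\qquad \tau=\frac1{25K}.
\]
Then
\begin{equation}\label{par}
KM\le\beta^2,\qquad K^4\beta=o(d),\qquad K=o(\beta),\qquad d\log d=o(M).
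\end{equation}
An event holds \emph{typically} if it fails with probability at most $d^{O(1)}e^{-\beta}$. Constants may depend on $A$, $\delta$ and the constant $C_0$ below, but not on $K$. For $0\le j\le L$ put
\[
D_j=4^jK\Big\lfloor\frac{d}{4^LK}\Big\rfloor\asymp d,\qquad I_j=\big[(50K)^j,\ 4^{L-j}(50K)^j\big].
\]

Consider an $M$-bit program reading vectors of $\R^{D_j}$, and a fixed code $\xi$. Say that $u\in\R^{D_j}$ \emph{explains} the state $\omega$ at time $t$ if the program reaches $\omega$ with positive probability on some input $\tilde a_1,\dots,\tilde a_t$ satisfying
\[
\|\tilde a_i\|\le2\cdot5^j,\qquad|\langle u,\tilde a_i\rangle-\xi_i|\le d^{-A}\qquad(i\le t).
\]

\begin{Lemma}\label{L3}
There are $m_0\asymp d$ and distributions $\mathcal D_j$, $0\le j\le L$, on sequences of $K^jm_0$ vectors in $\R^{D_j}$ with the following property. Fix any $C_0$ and let $d$ be large. Take any $M$-bit program, any code, any $\sigma\in I_j$ and any set $S$ with $\gamma_\sigma(S)\ge e^{-C_0\beta}$. Run the program on a sample of $\mathcal D_j$. Then typically all inputs have norm at most $2\cdot5^j$, and the final state is explained by some $u\in S$.
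\end{Lemma}

The conclusion improves itself: typically, \emph{the vectors of $S$ that explain the final state have $\gamma_\sigma$-measure at least $e^{-2M}$}. To see this, consider the states whose explanations in $S$ have smaller measure, and remove all those explanations from $S$. The measure removed is at most $2^Me^{-2M}=o(e^{-C_0\beta})$. Now apply the lemma to what remains.

We prove Lemma \ref{L3} by induction on $j$, for all $C_0$ at once.

\subsection{The base case}

Put $q=\lceil5(A+1)/\delta\rceil$, $p=\lfloor D_0/q\rfloor$, $m_0=\lfloor p/2\rfloor$ and $\theta=d^{-\delta/5}$. Let $O_1,\dots,O_q$ be independent Haar orthogonal $p\times p$ matrices, and let $Q_i$ consist of the first $m_0$ rows of $O_i$. The inputs are the rows of $[Q_1,\theta Q_2,\dots,\theta^{q-1}Q_q]$, padded with zeros. They have norm at most $2$.

We choose the blocks $x_1,\dots,x_q\in\R^p$ of $u/\sigma$ in turn. We maintain two properties. The section of $S/\sigma$ over $x_1,\dots,x_i$ has measure at least $2^{-i}e^{-C_0\beta}$. The residual
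\[
e_i=\xi/\sigma-\sum_{l\le i}\theta^{l-1}Q_lx_l
\]
has norm at most $\theta^i\sqrt p$. Both hold for $i=0$.

Given $O_1,\dots,O_{i-1}$, the values of $x_i$ that keep the first property have measure at least $e^{-C\beta}$, by (G4). Extend $e_{i-1}/\theta^{i-1}$ to a vector of $\R^p$ with norm $\sqrt p$, and apply $O_i^T$. The result $x^*$ is uniform on the sphere, and $\theta^{i-1}Q_ix^*=e_{i-1}$. By (G1), typically some permitted $x_i$ is within $C\sqrt\beta\le\theta\sqrt p$ of $x^*$. This choice keeps the second property.

After $q$ steps the section is nonempty and $\sigma\|e_q\|\le d^{-A}$. The actual input therefore witnesses an explanation in $S$.

\subsection{Construction of the next level}

Let $D=D_j$ and $r=D/K$. Write a point of $\R^{4D}$ as $(x,y)$, where $y\in\R^D$ and $x=(x_1,\dots,x_{3K})$ with $x_l\in\R^r$. Define weights of period three by
\[
\alpha_1=\frac{\tau}{\sqrt r},\qquad \alpha_2=\sqrt{\frac{1-(K+2)\tau^2}{D}},\qquad \alpha_3=\frac{\tau}{\sqrt D},\qquad \alpha_{l+3}=\alpha_l .
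\]
They satisfy $\alpha_l\le D^{-1/2}$ and $r\sum_{l\le3K}\alpha_l^2=1-\tau^2$.

Let $G_l$ and $B_l$ be independent standard Gaussian $D\times r$ matrices, except that $B_l=0$ when $l\equiv1\pmod3$. Put
\[
H_l=[\alpha_1B_1,\dots,\alpha_lB_l,\ \alpha_{l+1}G_{l+1},\dots,\alpha_{3K}G_{3K}].
\]
A sample of $\mathcal D_{j+1}$ has $K$ segments. Segment $i$ is an independent sample of $\mathcal D_j$, with each vector $a$ replaced by $(H_{3i-3}^Ta,a)$. Note that
\begin{equation}\label{lift}
\langle(x,y),(H^Ta,a)\rangle=\langle y+Hx,a\rangle .
\end{equation}
Typically $\|G_l\|\le3\sqrt D$ and $\|H_l\|\le4$ for all $l$. The replacement then increases norms by a factor of at most $5$.

Let $\omega_i$ be the state after segment $i$. Let $R_i(\omega)$ be the set of all $u/\sigma$ such that $u\in S$ explains $\omega$ at that time. These sets depend only on the program, the code and $S/\sigma$. In particular they do not depend on the random matrices. For the initial state, $R_0(\omega_0)=S/\sigma$. Define
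\[
\mu_l(R,H,c,s)=\Pb\big\{\exists\,x_1,\dots,x_l:\ (x,\ c+sz-Hx)\in R\big\},
\]
where the probability is over independent standard Gaussians $x_{l+1},\dots,x_{3K}$ and $z$.

We show that typically, for $1\le i\le K$,
\begin{equation}\label{inv}
\mu_{3i-3}\big(R_{i-1}(\omega_{i-1}),H_{3i-3},c,s\big)\ge p_i\quad\text{for some }\|c\|\le C\tau\sqrt\beta,\ \ s\in[\tau/2,2\tau].
\end{equation}
Here $p_1=e^{-C\beta}$ and $p_{i+1}=p_ie^{-5M/\beta}/32$. By (\ref{par}), all $p_i$ are at least $e^{-C'\beta}$ for a single constant $C'$. The constants below are therefore uniform in $i$.

\subsection{The start of the first segment}

Write $H_0=\Gamma\Lambda$ with $\Gamma$ standard Gaussian and $\Lambda$ diagonal, so that $\|\Lambda\|\le D^{-1/2}$ and $\|\Lambda\|_F^2=1-\tau^2$. Put $Z(\Gamma)=\mu_0(S/\sigma,\Gamma\Lambda,0,\tau)$.

Given $x$, the vector $\tau z-\Gamma\Lambda x$ is centered Gaussian with variance $\tau^2+\|\Lambda x\|^2$ in each direction. By (G3) this variance is $1+O(\sqrt{\beta/D})$ outside a set of $x$ of measure $e^{-C_0\beta}/2$. Apply (G2) to the sections of $S/\sigma$ and then use Jensen's inequality. This gives $\E Z\ge e^{-C\beta}$.

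By (G4) and (G1), typically $\Gamma=\Gamma_0+E$ with $Z(\Gamma_0)\ge e^{-C\beta}$ and $\|E\|_F\le C\sqrt\beta$. Passing from $\Gamma_0$ to $\Gamma$ shifts $z$ by $E\Lambda x/\tau$. Outside a set of $x$ of measure $Z(\Gamma_0)/2$, (G3) and (\ref{par}) give
\[
\|E\Lambda x\|/\tau\le CK\beta/\sqrt D\le\sqrt\beta .
\]
Using (G2) and Jensen's inequality again, $Z(\Gamma)\ge e^{-C\beta}$. This is (\ref{inv}) for $i=1$.

\subsection{Passing through a segment}

Assume (\ref{inv}), put $l=3i-3$, and condition on the matrices and on $\omega_{i-1}$. Let
\[
S'=\big\{v:\ \|v\|\le4\tau\sqrt D,\ \ \mu_l(R_{i-1}(\omega_{i-1}),H_l,v,0)>p_i/2\big\}.
\]
By (G4), (G2) and (G3), $\gamma_s(S')\ge e^{-C\beta}$. Also $\sigma s\in I_j$.

During segment $i$ the program acts as an $M$-bit program, started at $\omega_{i-1}$, on a fresh sample of $\mathcal D_j$. Apply the improved induction hypothesis to it and to $\sigma S'$. Typically there is $V\subset S'$ with $\gamma_s(V)\ge e^{-2M}$ such that $\sigma v$ explains its final state $\omega_i$ for every $v\in V$. Since $\gamma_{2\tau}\ge4^{-D}\gamma_s$, we have $\gamma_{2\tau}(V)\ge e^{-3M}$.

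Suppose that $(x,y)\in R_{i-1}(\omega_{i-1})$ and $y+H_lx\in V$. Join the two witnessing inputs, after applying $a\mapsto(H_l^Ta,a)$ to the second. By (\ref{lift}) this shows that $(x,y)\in R_i(\omega_i)$. Thus
\begin{equation}\label{after}
\gamma_{2\tau}\big\{v:\ \|v\|\le4\tau\sqrt D,\ \ \mu_{3i-3}(R_i(\omega_i),H_{3i-3},v,0)>p_i/2\big\}\ge e^{-3M}.
\end{equation}
For $i=K$, (\ref{after}) shows that $R_K(\omega_K)$ is nonempty, which is the conclusion of Lemma \ref{L3}. It remains to derive (\ref{inv}) for $i+1$ when $i<K$.

\subsection{Replacing three blocks}

We use the following counting argument for $l=3i-2,\ 3i-1,\ 3i$. Condition on the blocks of $H_{l-1}$ other than $G_l$. Suppose that they determine a list of at most $e^M$ sets of $D\times r$ matrices. By a union bound, except with probability $e^{-M}$, every listed set that contains $G_l$ has measure at least $e^{-2M}$.

Write $H_{l-1}[\Gamma]$ for $H_{l-1}$ with $G_l$ replaced by $\Gamma$.

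\emph{The first block restores the measure.} Let $l=3i-2$. For each state $\omega$, list the set of $\Gamma$ with $\|\Gamma\|\le3\sqrt D$ for which (\ref{after}) holds with $\omega$ and $H_{l-1}[\Gamma]$ in place of $\omega_i$ and $H_{l-1}$. Typically the set for $\omega_i$ contains $G_l$, and so has measure at least $e^{-2M}$. By Fubini's theorem there is one $v$, with $\|v\|\le4\tau\sqrt D$, such that
\[
\mu_{l-1}(R_i(\omega_i),H_{l-1}[\Gamma],v,0)>p_i/2
\]
on a set of such $\Gamma$ of measure at least $e^{-5M}$.

Since $B_l=0$, we have $H_{l-1}[\Gamma]x=H_lx+\alpha_l\Gamma x_l$. The left side above is therefore $\E f(x_l,\Gamma x_l)$, where
\[
f(x_l,w)=\Pb_{x_{l+1},\dots,x_{3K}}\big\{\exists\,x_1,\dots,x_{l-1}:\ (x,\ v-\alpha_lw-H_lx)\in R_i(\omega_i)\big\}.
\]
Lemma \ref{L1} with $k=\lceil\beta\rceil$ gives $P$ and $\Gamma_0$ such that
\[
\E f\big(x_l,\Gamma_0Px_l+\|x_l-Px_l\|z\big)\ge p_ie^{-5M/\beta}/4 .
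\]
The inequalities $\sqrt r/2\le\|x_l-Px_l\|\le\|x_l\|\le2\sqrt r$ fail with probability $e^{-\Omega(r)}$, and $\beta=o(r)$. So we can fix an $x_l$ that satisfies them and for which the mean over $z$ is at least $4p_{i+1}$. With $c=v-\alpha_l\Gamma_0Px_l$ and $s=\alpha_l\|x_l-Px_l\|$ we obtain
\begin{equation}\label{iso}
\mu_l(R_i(\omega_i),H_l,c,s)\ge4p_{i+1},\qquad\|c\|\le10\tau\sqrt D,\qquad s\in[\tau/2,2\tau].
\end{equation}

\emph{The other two blocks move the center.} Let $l\in\{3i-1,3i\}$, and fix a number $p\ge e^{-C\beta}$. Suppose that typically
\begin{equation}\label{pre}
\mu_{l-1}(R_i(\omega_i),H_{l-1},c,s)\ge p\quad\text{for some }\|c\|\le\alpha_lr/2,\ \ s\in[\tau/2,2\tau].
\end{equation}
We claim that typically
\begin{equation}\label{post}
\mu_l(R_i(\omega_i),H_l,c',s)\ge p/2\quad\text{for some }\|c'\|\le C\alpha_l\sqrt{D\beta},\ \ s\in[\tau/2,2\tau].
\end{equation}

Take an $\alpha_l$-net in the ball of radius $\alpha_lr/2$, with at most $(r+1)^D$ points. For each state $\omega$ and net point $c_0$, list the set $\mathcal G(\omega,c_0)$ of $\Gamma$ with $\|\Gamma\|\le3\sqrt D$ such that
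\[
\mu_{l-1}(R_i(\omega),H_{l-1}[\Gamma],c,s)\ge p\quad\text{for some }\|c-c_0\|\le\alpha_l,\ \ s\in[\tau/2,2\tau].
\]
By (\ref{par}) the list has at most $e^M$ members. So typically some $\mathcal G=\mathcal G(\omega_i,c_0)$ has measure at least $e^{-2M}$.

For $\Gamma\in\mathcal G$, let $X_\Gamma$ consist of the $x_l$ for which, for some such $c$ and $s$, the probability defining $\mu_{l-1}$ exceeds $p/2$ conditionally on $x_l$. By (G4), $\gamma(X_\Gamma)\ge p/2$. The matrix $B_l$ first appears in segment $i+1$. It is therefore independent of $(\omega_i,H_{l-1})$, and hence of $c_0$, $\mathcal G$ and the sets $X_\Gamma$.

Lemma \ref{L2}, applied to $c_0/\alpha_l$, typically gives $\Gamma\in\mathcal G$ and $x_l\in X_\Gamma$ with
\[
\|c_0+\alpha_l(B_l-\Gamma)x_l\|\le C\alpha_l\sqrt{D\beta}.
\]
Take $c$ and $s$ that witness $x_l\in X_\Gamma$, and put $c'=c+\alpha_l(B_l-\Gamma)x_l$. For this value of $x_l$ we have $c-H_{l-1}[\Gamma]x=c'-H_lx$. This proves (\ref{post}).

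We apply the claim twice. For $l=3i-1$, (\ref{iso}) implies (\ref{pre}) with $p=4p_{i+1}$, because
\[
10\tau\sqrt D=0.4\sqrt D/K\le\alpha_2r/2 .
\]
The new center has norm at most $C\sqrt\beta$. By (\ref{par}) this is at most $\alpha_3r/2=\sqrt D/(50K^2)$. So (\ref{pre}) holds for $l=3i$ with $p=2p_{i+1}$. The resulting center has norm at most $C\tau\sqrt\beta$, which is (\ref{inv}) for $i+1$. Lemma \ref{L3} is proved.

\subsection{Completion of the proof}

Identify $\R^d$ with a subspace of $\bm H_S^\perp$. Since $\rho\le1/\sqrt2$, the volume correlation (\ref{graph}) is at least $\rho$ whenever $\|u\|\le1/(\sqrt2\rho)$.

First let $m\le d/4$, and take $\bm z_t=\sqrt{\kappa/2}\,e_t$ with $e_t$ orthonormal in $\R^d$. The snapshots $\bm z_t+\xi_t\bm s$ have squared norm at most $\kappa$. They lie in the graph of a vector $u$ with $\|u\|^2=2m/\kappa\le1/(2\rho^2)$. They thus form an admissible sequence, and a detector with zero false alarm stays silent. This proves the last assertion of the theorem.

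Put $\Theta=\sqrt{\kappa/d}/\rho$ and $K=\lfloor(\Theta/8)^{1/L}/250\rfloor$. Then $K\le d^{\delta/10}$. If $K=0$, then $\Theta$ is bounded, and the previous paragraph covers $m\le cd\Theta$ for small $c$. Otherwise $K^Lm_0\ge cd\Theta=c\sqrt{d\kappa}/\rho$. We let the detector ignore all snapshots after the $m$th.

Draw $(a_t)$ from $\mathcal D_L$, conditioned on the typical event that all $\|a_t\|\le2\cdot5^L$. Put $\eta=\sqrt{\kappa/2}/(2\cdot5^L)$ and $\bm z_t=\eta a_t$. For a fixed code, the detector reading $\eta a_t+\xi_t\bm s$ is an $M$-bit program reading $a_t$. Apply Lemma \ref{L3} with $\sigma=(50K)^L$ and with $S$ the ball of radius $2\sigma\sqrt d$.

Typically the final state is explained by some $u\in S$. It is then reached with positive probability on a sequence
\[
\eta\tilde a_t+\xi_t\bm s=\big(\eta\tilde a_t+\langle u/\eta,\eta\tilde a_t\rangle\bm s\big)+\bm w_t,\qquad\|\bm w_t\|\le d^{-A}\le\varepsilon .
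\]
These vectors have squared norm at most $\kappa/2+1\le\kappa$. The inequality $8(250K)^L\le\Theta$ gives $\|u/\eta\|\le1/(\sqrt2\rho)$. The sequence is therefore admissible, and the final state cannot raise an alarm. The detection probability is at most $d^{O(1)}e^{-\beta}\le e^{-\sqrt d}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T3}}

We build clutter for which the alarm probability is a smooth function of the target amplitude in any one snapshot. Keep $\delta\le1/2$ and $L=\lceil5A/\delta\rceil$. Now put
\[
K=\lceil m^{1/L}\rceil\le d^{\delta/10},\qquad \beta=\frac{d}{K\log d}.
\]
A quantity is \emph{negligible} if, for every constant $C$, it is at most $e^{-C\beta}$ for large $d$. All such bounds below are uniform over programs and centers. For a dimension $D\asymp d$ put
\[
r=\Big\lfloor\frac{D}{K+1}\Big\rfloor,\qquad\alpha=\sqrt{\frac{\beta}{rD}},\qquad\alpha'=\frac{\beta}{D\sqrt r},\qquad t_0=\frac{(\beta/D)^2}{\log d},\qquad q=\lceil\beta\rceil .
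\]
Since $r\asymp\beta\log d$, any term $e^{-\Omega(r)}$ is negligible. Also $M/r=o(\beta)$.

By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree less than $q$ satisfies $|p(0)|\le6^q\max_{[t_0,2t_0]}|p|$. By duality there is a signed measure $\nu$ on $[t_0,2t_0]$, of total variation at most $6^q$, with $\int p\,d\nu=p(0)$ for all such $p$. Let $\psi$ be the unit mass at the origin of $\R^D$ minus $\int\mathcal N(0,tI)\,\nu(dt)$. Taylor's formula bounds its Fourier transform:
\begin{equation}\label{psi}
|\hat\psi(\lambda)|\le6^q(t_0\|\lambda\|^2)^q/q!\,.
\end{equation}

\begin{Lemma}\label{L4}
Let $G,B\in\R^{D\times r}$, $x,x'\in\R^r$ and $y\in\R^D$ be independent standard Gaussians. Let $W$ be a randomized function of $(G,y+\alpha Gx)$ with at most $2^M$ values. Let $\Phi_\omega$ be functions with values in $[0,1]$. Then
\[
\int\E\,\Phi_W(B,\ y+\alpha'Bx'+w)\,\psi(dw)
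\]
is negligible.
\end{Lemma}

\begin{IEEEproof}
Put $e_\omega(v)=\int\E\,\Phi_\omega(B,v+\alpha'Bx'+w)\,\psi(dw)$, so that $|e_\omega|\le e^{O(\beta)}$. We show that $\E|e_W(y)|$ is negligible.

\emph{Step 1: the mean of $|e_\omega|$ over any ball $\mathcal B$ of radius $\varrho\ge\sqrt\beta/8$ is negligible.} Suppose that $\|x'\|\le2\sqrt r$, which fails with negligible probability. Under each component of $\psi$, the displacement $\alpha'Bx'+w$ is then, given $x'$, an isotropic Gaussian with variance at most $5(\beta/D)^2$.

Fix $C_0\ge1$. Except with probability $O(e^{-C_0\beta})$, this displacement takes a given point of $\mathcal B$ into the concentric ball $\mathcal B'$ of squared radius $\varrho^2(1+C\sqrt{C_0}\,\beta/D)$. The ratio of the two volumes is at most $e^{C\sqrt{C_0}\beta}$. Set $\Phi_\omega(B,\cdot)$ to zero outside $\mathcal B'$. This changes $e_\omega$ on $\mathcal B$ by at most $e^{(C-C_0)\beta}$, with $C$ independent of $C_0$. The modified function $\tilde e$ has Fourier transform
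\[
\hat\psi(\lambda)\ \E_B\big[\hat\Phi_\omega(B,\lambda)\,e^{-\alpha'^2\|B^T\lambda\|^2/2}\big].
\]
The Cauchy--Schwarz inequality in $B$ and Plancherel's theorem give
\[
\|\tilde e\|_{L^2}\le\Vol(\mathcal B')^{1/2}\sup_\lambda|\hat\psi(\lambda)|\,(1+2\alpha'^2\|\lambda\|^2)^{-r/4}.
\]
Use (\ref{psi}) and $(1+a)^{r/4}\ge(ra/4q)^q$. The supremum is at most $(Ct_0/(r\alpha'^2))^q=(C/\log d)^q$, which is negligible. So is the mean of $|\tilde e|$ over $\mathcal B$. Since $C_0$ is arbitrary, Step 1 follows.

The law $\mathcal N(c,s^2I)$ is a mixture of uniform laws on balls, with radius distributed as $s\chi_{D+2}$. Hence the mean of $|e_\omega|$ under it is negligible whenever $s^2\ge\beta/(16D)$.

\emph{Step 2: the dependence on $W$.} We may restrict to $\|G\|\le3\sqrt D$, where $\alpha\|G\|=o(1)$. Given $G$, decompose the standard Gaussian $(x,y)$ as
\[
(x,y)=(x_0,y_0)+\tfrac12(\zeta,-\alpha G\zeta),
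\]
where $(x_0,y_0)$ is Gaussian and $\zeta$ is an independent standard Gaussian. Then $y+\alpha Gx=y_0+\alpha Gx_0$, so $W$ does not depend on $\zeta$. The covariance of $y_0$ is $I-\alpha^2GG^T/4$. Its density is therefore at most $\det(I-\alpha^2GG^T/4)^{-1/2}\le e^{3\beta}$ times the standard density. Up to a negligible term,
\[
\E|e_W(y)|\le e^{3\beta}\sup_{y_0}\ \E_G\Big[1\{\|G\|\le3\sqrt D\}\max_\omega\E_\zeta\big|e_\omega(y_0-\alpha G\zeta/2)\big|\Big].
\]
Bound the maximum by the $\ell_k$ norm with $k=\lfloor r/2\rfloor$, and apply Jensen's inequality and Lemma \ref{L1}. The expectation is at most $2^{M/k}Q$, where $Q$ is the largest of the suprema in that lemma, and $2^{M/k}\le e^\beta$.

For a projection $P$ of rank less than $k$, we have $\|\zeta-P\zeta\|^2\ge r/4$ except with negligible probability. The Gaussian occurring in $Q$ then has variance at least $\alpha^2r/16=\beta/(16D)$. By Step 1, $Q$ is negligible.
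\end{IEEEproof}

The lemma remains true when $x$, $x'$ and $y$ have arbitrary means. The extra terms are functions of $G$ in the argument of $W$, and functions of $B$ in the argument of $\Phi$.

\emph{The clutter.} Let $D_j=3^j\lfloor d/3^L\rfloor$ and $\sigma_0=1$. The level-$0$ sequence is a single fixed unit vector. For level $j+1$, use the parameters above with $D=D_j$, and put $\sigma_{j+1}=\sigma_j\sqrt{2/t_0}$. Split $u\in\R^{3D}$ into $y\in\R^D$, blocks $x_l,x_l'\in\R^r$ for $1\le l\le K+1$, and unused coordinates. With independent standard Gaussian matrices $G_l$ and $B_l$, define
\[
J_iu=y+\alpha'\sum_{l\le i}B_lx_l'+\alpha\sum_{l>i}G_lx_l,\qquad1\le i\le K .
\]
Segment $i$ is an independent level-$j$ sequence, with each vector $a$ replaced by $J_i^Ta$.

Let $u\sim\mathcal N(c,\sigma_j^2I)$, and let an $M$-bit program read the pairs $(a_t,\langle u,a_t\rangle)$ of a level-$j$ sequence. Call the second entry of a pair its label. Add $h$ to the label at one fixed time. Let $F(h)$ be the mean of a $[0,1]$-valued function of the final state. Fix a kernel $\phi$ on $\R$ with $\hat\phi(\lambda)=\chi(\lambda/\sqrt d)$, where $\chi$ is smooth, even, compactly supported and equal to $1$ on $[-1,1]$. We claim that
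\begin{equation}\label{band}
\|F-F*\phi\|_\infty\ \text{ is negligible.}
\end{equation}

At level $0$, $F$ is a $[0,1]$-valued function convolved with the standard normal density $\varphi$. The Fourier transform of $\varphi-\varphi*\phi$ and its derivative have $L^2$ norms $e^{-\Omega(d)}$. Hence $\|\varphi-\varphi*\phi\|_{L^1}=e^{-\Omega(d)}$, and (\ref{band}) holds.

At level $j+1$, rescale so that $\sigma_{j+1}=1$, and let the chosen time lie in segment $i$. Let $F_{t,t'}$ be defined like $F$ after two changes to the labels. Add $w\sim\mathcal N(0,tI)$ to $J_lu$ for all $l\ge i$. Add an independent $w'\sim\mathcal N(0,t'I)$ to $J_lu$ for all $l>i$.

Fix $l$, and condition on all variables except $(G_l,B_l,x_l,x'_l,y)$. The segments before $l$ depend only on $(G_l,y+\alpha G_lx_l)$. The remaining segments depend only on $(B_l,y+\alpha'B_lx_l')$. Apply Lemma \ref{L4} with $l=i$, and then with $l=i+1$ conditionally on $w$. Since $\nu$ has total variation $e^{O(\beta)}$, we obtain
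\[
F=\iint F_{t,t'}\,\nu(dt)\,\nu(dt')
\]
up to an error that is negligible uniformly in $h$.

In $F_{t,t'}$, condition on $u$, on all $G_l$ and $B_l$, on $w+w'$, and on the state entering segment $i$. What remains of $w$ is an isotropic Gaussian with variance $tt'/(t+t')\ge t_0/2$, and it affects only segment $i$. Any excess over $t_0/2$ can be absorbed into a random center. The later segments define a $[0,1]$-valued function of the state leaving segment $i$. The induction hypothesis therefore gives (\ref{band}) for $F_{t,t'}$. Integrating proves it for $F$.

\emph{The hybrid argument.} Take the first $m$ vectors of level $L$, with $u\sim\mathcal N(0,\sigma_L^2I)$, and put $U=2\sigma_L\sqrt d$. With probability $1-o(1)$ we have $\|u\|\le U$. With the same probability all the maps $J_i$ have norm $1+o(1)$, so that all $\|a_t\|\le2$. By (\ref{graph}), the noiseless sequence
\[
\bm z_t=\sqrt{\kappa/8}\,\big(a_t+U^{-1}\langle u,a_t\rangle\bm s\big)
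\]
is then admissible. The target adds $\xi_th$ to the label at time $t$, where
\[
h=U\sqrt{8/\kappa}\le m\sqrt{d/\kappa}\,(\log d)^{O(1)} .
\]

Switch the target on one snapshot at a time, absorbing the changes at other times into the program. The first two derivatives of $F*\phi$ are $O(\sqrt d)$ and $O(d)$.

For a coded detector, fix the code. By (\ref{band}), each step changes the alarm probability by $O(\sqrt d\,h)$ plus a negligible term. For a blind detector, the program does not depend on $\xi_t$, so the first-order term averages out. Each step then contributes $O(dh^2)$ plus a negligible term. Apart from a negligible amount, the two totals are at most
\[
\frac{m^2d}{\sqrt\kappa}(\log d)^{O(1)}\qquad\text{and}\qquad\frac{m^3d^2}{\kappa}(\log d)^{O(1)} .
\]
Each is $o(1)$ under the corresponding assumption on $m$. Averaging over the clutter yields an admissible sequence with the stated property. \hfill$\blacksquare$

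\end{document}
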